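# The Price of Returning Clients in Energy-Limited Linear Over-the-Air Aggregation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A server aggregating volatile clients over the air can wait to see who survives a round before aligning their amplitudes. Their batteries, however, must last into rounds that it cannot see. This paper asks how much noise that ignorance costs. We consider $K$ clients with fixed vectors, equal transmit-energy budgets and equal channel gains. Transmission is linear and analog, with at most $L$ slots per round, and the receiver is linear and unbiased. With all dropouts known in advance, the optimal normalized noise variance is the fractional number of rounds needed to cover the clients. The best worst-case competitive ratio against this benchmark depends sharply on whether clients come back. If none returns, it is exactly the squared $\gamma_2$ norm of the prefix-sum matrix, about $(\ln K/\pi)^2$, for every $L$. If each may return once, it has order $K/L^2+K^{1/3}$, up to a polylogarithmic factor on the second term. With unrestricted returns, it is $\Theta(K)$ for $L=1$ and $\Theta(\sqrt K)$ for $L\ge\sqrt K$. The policies are deterministic, and the lower bounds allow randomization.**

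***Index Terms*—Competitive analysis, energy constraint, federated learning, over-the-air computation, volatile client.**

## I. Introduction

### A. Background

Over-the-air computation (AirComp) delivers the sum of many clients' signals in a single transmission [2], [3]. One noise vector is added to that sum, however many clients contribute. Clients that transmit together are therefore aggregated much more accurately than clients that transmit apart.

Shi et al. [1] study federated learning (FL) over such a channel when clients have finite energy budgets and drop out unpredictably. They point out that aligning amplitudes before the dropouts of a round are known can cause aggregation errors, so their server aligns after the clients have reported. They then select clients to maximize the number of successful participations.

### B. Motivation

Waiting for the reports resolves only the current round. A client that can transmit now may never be seen again, or it may be present later in much larger company. Spending its energy guards against the first event, and saving it prepares for the second. This raises a question:

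> *How much more aggregation noise must a server accept because it does not know the future dropouts?*

We study the basic task of averaging one fixed vector per client. Transmission is linear, the receiver is linear and unbiased, and budgets and gains are equal. The dropout pattern is arbitrary but does not react to the server. The contributions are as follows.

- We show that the optimal clairvoyant noise is the fractional covering number of the dropout pattern.
- We find the exact competitive ratio when departed clients never return. It is polylogarithmic, and one slot per round attains it.
- Our main result is that one return per client makes the ratio polynomial. We determine it for every number of slots, up to logarithms. Extra slots carry no extra energy, yet they reduce the ratio quadratically until it reaches about $K^{1/3}$.
- We show that unrestricted returns raise this floor to $\Theta(\sqrt K)$, whereas any fixed number of returns keeps it polynomially smaller.

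**TABLE I. Optimal competitive ratio ($\tilde\Theta$ hides powers of $\log K$)**

| Returns per client | One slot | $L$ slots | Unlimited slots |
|---|---|---|---|
| None | $\gamma_K^2\sim(\ln K/\pi)^2$ | $\gamma_K^2$ | $\gamma_K^2$ |
| At most one | $\Theta(K)$ | $\tilde\Theta(K/L^2+K^{1/3})$ | $\tilde\Theta(K^{1/3})$ |
| Unrestricted | $\Theta(K)$ | $\Omega(K/L^2+\sqrt K)$, $O(K/L+\sqrt K)$ | $\Theta(\sqrt K)$ |

A server can always ignore a returning client, so returns do no absolute harm. The table measures how much of their benefit requires foresight.

## II. Related Works

### A. AirComp FL

Cao et al. [4] optimize AirComp power control under fading. Sun et al. [5] schedule devices under long-term energy budgets by Lyapunov methods. Unreliable participation has been treated through bandit selection [1], [6] and convergence analysis [7], [8].

The closest model is the multi-slot AirComp of Tang et al. [9], which also collects one sum over several opportunities. There, each node transmits once, at its first good slot, under independent fading. On worst-case patterns that rule has ratio $K$, even without returns. We know of no earlier determination of the competitive ratio studied here.

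### B. Online Covering and Factorization

Emek and Rosén [10] prove that $\Theta(\sqrt K)$ is the optimal ratio for one-pass semi-streaming set cover. Our Algorithm 2 adapts the threshold rule of that literature [10], [11]. We also borrow their device of ending an instance with the complement of a few hidden sets. Their lower bound limits memory, so it does not apply to a server that stores every signal, splits energy and cancels interference.

An energy budget bounds a column norm, as sensitivity does in the matrix mechanism of differential privacy [12]. From that field we take dyadic decompositions [13] and optimal triangular factorizations of prefix sums [14], whose cost is known precisely [15], [16]. Our session count resembles the flippancy of [17].

Nikolov et al. [18] show that online factorization has a polylogarithmic competitive ratio when a measurement may involve any column. Here a measurement may involve only the clients present, and the ratio becomes polynomial.

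## III. System Model

### A. System Overview

Client $k\in[K]=\{1,\dots,K\}$ holds a fixed vector $\theta_k\in\mathbb R^d$ of norm at most one. Each round $t$ has two steps.

- *Reporting:* The server learns the set $S_t$ of clients able to transmit. This corresponds to $A'_t$ in [1].
- *Transmission:* The server assigns amplitudes to these clients in at most $L$ orthogonal slots. The protocol of [1] has $L=1$.

The finite sequence $\mathcal S=(S_1,S_2,\dots)$ is the *pattern*. A *session* of a client is a maximal interval of rounds in which it is present. A client with $s$ sessions returns $s-1$ times.

After the last round, the server estimates the average of $\theta_k$ over $U=\bigcup_tS_t$, which is assumed nonempty. The policy is not told when the last nonempty round occurs.

### B. Over-the-Air Computation for Aggregation

In a slot $j$ of round $t$, the server receives

$$y_j=\sum_{k\in S_t}A_{jk}\theta_k+n_j,\qquad n_j\sim N(0,\sigma^2I_d),\tag{1}$$

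with independent noises. The real amplitudes form a matrix $A$ whose columns are indexed by $U$, with $A_{jk}=0$ for absent clients.

The estimate is $|U|^{-1}\sum_jc_jy_j$, where $c$ is chosen at the end. It is unbiased for all data exactly when $A^\top c=\mathbf 1$. Thus alignment is required only of the final combination. The least mean-squared error is $d\sigma^2V/|U|^2$, where

$$V=\min\{\|c\|^2:A^\top c=\mathbf 1\},\tag{2}$$

and $V=\infty$ if no such $c$ exists.

This is FL with losses $F_k(w)=\frac12\|w-\theta_k\|^2$. A local gradient step of size one returns $\theta_k$ in every round, and the expected excess loss over $U$ is $d\sigma^2V/(2|U|^2)$. For other losses, the model describes the collection of one full gradient.

## IV. Performance Analysis and Problem Formulation

### A. Energy Consumption

With channel gain $h_{k,t}$, amplitude $A_{jk}$ is charged $A_{jk}^2/h_{k,t}^2$ against the budget $E_k$. We count transmit energy only. With equal budgets and gains, normalization gives

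$$\sum_jA_{jk}^2\le1\qquad\text{for every }k.\tag{3}$$

Running a policy *with energy $\alpha$* means multiplying its amplitudes by $\sqrt\alpha$, which divides $V$ by $\alpha$.

### B. Problem Formulation

For a given pattern, the server faces

$$\text{P1:}\quad\min_A\ V\quad\text{subject to (3) and at most }L\text{ slots per round}.$$

A *causal policy* chooses the rows of round $t$ from $S_1,\dots,S_t$ and its own random coins. It meets two difficulties.

- *Unannounced departures:* Every appearance of a client may be its last.
- *Inseparable sums:* If some members of an earlier sum transmit again, using both signals counts them twice. The correction must be sent while they are present, before it is known which earlier sums will be needed.

## V. Noise Analysis and Problem Transformation

### A. Noise Analysis

The fractional covering number of the pattern is

$$\tau=\min\Big\{\sum_tz_t:\ z\ge0,\ \sum_{t:\,k\in S_t}z_t\ge1\ \text{ for all }k\in U\Big\}.\tag{4}$$

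**Theorem 1:** If the pattern is known in advance, the optimal value of P1 is $\tau$ for every $L\ge1$.

*Proof:* See Appendix A. ∎

The number of participations does not determine $\tau$. One round containing everybody has $\tau=1$, whereas $K$ singleton rounds have $\tau=K$.

### B. Problem Transformation

Theorem 1 turns our question into

$$\text{P2:}\quad\rho(K,s,L)=\inf_{\text{causal policies}}\ \sup_{\mathcal S}\ \frac{\mathbb E[V]}{\tau}.$$

The supremum is over patterns with at most $s$ sessions per client, and the expectation is over the policy's coins. We write $L=\infty$ for unlimited slots. Transmitting once, on first appearance, shows that $1\le\rho\le K$.

## VI. Solution and Algorithm

### A. Prefix-Sum Factorization

Let $\mathbf 1_{[j]}\in\mathbb R^K$ indicate the first $j$ coordinates, and put

$$\gamma_K^2=\min_{M\succ0,\ M_{kk}\le1}\ \max_{j\le K}\ \mathbf 1_{[j]}^\top M^{-1}\mathbf 1_{[j]}.\tag{5}$$

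Then $\gamma_K$ is the $\gamma_2$ factorization norm of the $K\times K$ lower-triangular all-ones matrix. It is known that $\gamma_K\le1+\ln K/\pi$ [15] and that $\gamma_K=\ln K/\pi+0.70189\ldots+o(1)$ [16]. Following [14], write an optimal $M$ as $B^\top B$ with $B$ lower triangular.

### B. Algorithm

The first policy serves clients that never return.

**Algorithm 1: PHASE.** In each round:

1. If a client of the current phase is absent, end the phase and start an empty one.
2. If some clients appear for the first time, make them the next group $G_j$ of the phase. Use one slot in which every client of $G_i$, $i\le j$, has amplitude $B_{ji}$.

The second policy works on every pattern.

**Algorithm 2: CAPTURE($\lambda$).** All clients start uncaptured. In round $t$, let $O$ be the uncaptured clients of $S_t$.

1. If $|O|>\lambda$, these clients form a *batch*. They share one slot with amplitude $1/\sqrt2$ and become captured.
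2. Otherwise, each client appearing for the first time uses a *private slot* with amplitude $1/\sqrt2$.

The third policy handles one return. It sorts returning clients coarsely by when they were captured, so that the server can later choose between first and second sessions for whole blocks of clients. A *dyadic interval* is a set $\{(a-1)2^i+1,\dots,a2^i\}$.

**Algorithm 3: RETURN($b$).** Let $b$ be a power of two, $\ell=1+\log_2b$ and $m=\lceil K/b^2\rceil$. Run the following in separate slots.

1. Run CAPTURE($b$) on the whole pattern with energy $1/4$.
2. Run CAPTURE($b$) on first sessions only, with energy $1/4$. Its batches $(i-1)m+1,\dots,im$ form *block* $i$. Let $e_i$ be the round of batch $im$, with $e_0=0$ and $e_i=\infty$ if that batch never forms.
3. For each dyadic $D=\{i,\dots,i'\}\subseteq[b]$, split the clients in the blocks of $D$ into two sets. Those whose first session contains $e_{i'}$ form $P_D$, and the others form $R_D$. In round $e_{i'}$, the clients of $P_D$ share one slot with amplitude $(2\ell)^{-1/2}$.
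4. Let $R_0$ be the clients never captured in step 2. For $R_0$ and for each $R_D$, run PHASE on the members' second sessions with energy $1/(2\ell)$.

### C. Theoretical Analysis

The theorems concern the model (1)–(3) with $K\ge2$. Here $\log$ is binary, and $c_1,c_2>0$ are absolute constants.

**Theorem 2 (no return):** For every $L\ge1$, $\rho(K,1,L)=\gamma_K^2$.

*Proof:* See Appendix B. ∎

**Theorem 3 (one return):** For every $L\ge1$,

$$c_1\Big(\frac K{L^2}+K^{1/3}\Big)\le\rho(K,2,L)\le c_2\Big(\frac K{L^2}+K^{1/3}\log^{8/3}K\Big).\tag{6}$$

In particular, $\rho(K,2,L)=\Theta(K/L^2)$ whenever $L\le(K/\log^4K)^{1/3}$.

*Proof:* See Appendices C and D. ∎

**Theorem 4 (more returns):** For all $s\ge2$ and $L\ge1$,

$$c_1\Big(\frac K{L^2}+\min\{(sK)^{1/3},\sqrt K\}\Big)\le\rho(K,s,L)\le c_2\Big(\frac KL+\sqrt K\Big).\tag{7}$$

Moreover, with a constant depending on $s$,

$$\rho(K,s,\infty)=O\big(K^{(s-1)/(2s-1)}\log^{2s/(2s-1)}K\big).\tag{8}$$

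*Proof:* See Appendices C and D. ∎

The two terms of (6) have different causes. The term $K/L^2$ is a limit of rank: one round cannot carry corrections for all earlier sums. The term $K^{1/3}$ is a limit of energy, and no number of slots removes it.

The upper bounds extend to unequal clients. Suppose $E_kh_{k,t}^2\in[g_k,\kappa g_k]$ whenever $k$ is present, and the known values $g_k$ fall into $J$ classes of the form $[g,2g)$. Run one copy of a policy per class, with energy $g$. By Theorem 1, the clairvoyant value is at least each class's covering number divided by $2\kappa g$. The ratio therefore grows by at most $2\kappa J$, and the number of slots by a factor $J$.

## VII. Worked Examples

The following are analytical calculations; no experiments were run.

*1) Two clients without returns:* The optimum in (5) has unit diagonal and off-diagonal entry $1/2$, so the ratio is $4/3$. The first client spends three quarters of its energy at once. It spends the rest if the second client joins it.

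*2) One return and one slot:* Present $n=\lfloor K/2\rfloor$ pairs $\{a_i,b_i\}$, one per round. The pattern might end there, so a finite ratio forces equal amplitudes within each pair. Next present all the $b_i$, and then all the $a_i$ except a uniformly random $a_{i^*}$. Here $\tau\le3$.

Let $Z$ index the clients $b_i$ that stay silent in their second round. The signal of pair $i^*$ must give $a_{i^*}$ full weight, so it also gives $b_{i^*}$ full weight. If $i^*\notin Z$, the joint signal of the $b_i$ is then unusable and $V\ge n$. In every case $V\ge|Z|$. Hence $\mathbb EV\ge n-|Z|+|Z|^2/n\ge3n/4$, and the ratio is at least $n/4$.

For $K=10^4$ and one slot, the ratio is thus below $16$ without returns and at least $1250$ with one.

*3) Benign patterns:* Suppose it is known that each client is present in at least $N$ of $T$ rounds. Amplitude $N^{-1/2}$ in its first $N$ appearances gives $V\le T/N$. Independent dropouts at a moderate rate over a long horizon are therefore cheap. The lower bounds concern worst-case patterns.

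## VIII. Conclusion

For unbiased linear aggregation of fixed vectors, the cost of not knowing future dropouts is governed by returns. It is $\gamma_K^2$ without them and $\tilde\Theta(K/L^2+K^{1/3})$ with one per client. It is $\Theta(\sqrt K)$ when returns and slots are both unrestricted.

The logarithmic gap in (6) remains open, as do the gaps in (7) for intermediate $s\ge3$ and $L$. Biased receivers, coded transmission and vectors that change between rounds lie outside the model.

## Appendix A: Proof of Theorem 1

Let $z$ solve (4), and put $Z_k=\sum_{t:k\in S_t}z_t\ge1$. Use one slot per round, with $A_{tk}=\sqrt{z_t}/Z_k$ for $k\in S_t$. Client $k$ spends $1/Z_k\le1$. The weights $c_t=\sqrt{z_t}$ satisfy $A^\top c=\mathbf 1$ and $\|c\|^2=\tau$.

Conversely, take any feasible $A$ and $c$, and let $z_t$ be the sum of $c_j^2$ over the slots of round $t$. Cauchy–Schwarz and (3) give

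$$1=\Big(\sum_jc_jA_{jk}\Big)^2\le\sum_{t:k\in S_t}z_t.$$

So $z$ is feasible in (4), and $\|c\|^2\ge\tau$. ∎

## Appendix B: Proof of Theorem 2

**Lemma 1:** On a pattern with one session per client, PHASE is feasible with one slot per round. It has $V\le\gamma_K^2\nu$, where $\nu$ is the largest number of pairwise disjoint sessions.

*Proof:* Step 1 ensures that every transmitting client is present. A client belongs to one group $G_i$ of one phase, and spends at most $\sum_jB_{ji}^2\le1$.

Suppose a phase has $j$ groups. Since $B^\top$ is upper triangular, the solution of $B^\top c=\mathbf 1_{[j]}$ is supported on $[j]$. It recovers the sum of the phase from the slots actually used, at cost $\|c\|^2=\mathbf 1_{[j]}^\top M^{-1}\mathbf 1_{[j]}\le\gamma_K^2$.

From each ended phase, choose a client whose absence ended it. From a nonempty final phase, choose any client. Each chosen session starts within its phase and is over before the next phase starts. There are therefore at most $\nu$ nonempty phases. ∎

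Each session carries weight at least one in (4), so $\nu\le\tau$. This proves the upper bound.

For the lower bound, take a policy with finite ratio $\rho$. Let $A$ be its matrix on the pattern $S_t=[t]$, $t\le K$, and put $M=\mathbb E[A^\top A]$. Then $M_{kk}\le1$.

If the pattern stops after round $j$, then $\tau=1$. By causality, the policy produces the rows $A'$ of $A$ from rounds up to $j$. Whenever $A'^\top c=\mathbf 1_{[j]}$, every $u\in\mathbb R^K$ satisfies

$$\|c\|^2\ge2\langle c,A'u\rangle-\|A'u\|^2\ge2\langle\mathbf 1_{[j]},u\rangle-\|Au\|^2.$$

Taking expectations gives $\rho\ge2\langle\mathbf 1_{[j]},u\rangle-u^\top Mu$ for all $j$ and $u$. The vectors $\mathbf 1_{[j]}$ span $\mathbb R^K$, so $M\succ0$. Choosing $u=M^{-1}\mathbf 1_{[j]}$ and maximizing over $j$ gives $\rho\ge\gamma_K^2$. ∎

## Appendix C: Upper Bounds in Theorems 3 and 4

**Lemma 2:** For an integer $\lambda\ge1$, CAPTURE($\lambda$) is feasible with $\lambda$ slots per round and forms fewer than $K/\lambda$ batches. After round $t$, at most $\lambda$ clients of $S_t$ are uncaptured, and each has had a private slot. Moreover, $V\le2(K/\lambda+\lambda\tau)$.

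*Proof:* A client transmits at most twice. Batches are disjoint and have more than $\lambda$ members. A client not captured on its first appearance receives a private slot then. These facts give all claims but the last.

Each round contains at most $\lambda$ clients that are never captured. Summing their constraints in (4) shows that there are at most $\lambda\tau$ such clients. Add their private slots to all the batches, at cost $2$ per slot. ∎

Taking $\lambda=\min\{L,\lceil\sqrt K\rceil\}$ proves the upper bound in (7).

**Lemma 3:** With at most $s$ sessions per client, some set $C$ of at most $s\tau$ rounds meets a session of every client.

*Proof:* For each client, choose a session of weight at least $1/s$ under an optimal $z$. At most $s\tau$ chosen sessions are pairwise disjoint. For intervals, the least number of points meeting all of them equals the largest number of pairwise disjoint ones. ∎

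### Upper bound in (6)

*Feasibility.* Step 2 of RETURN($b$) forms fewer than $bm$ batches, so $b$ blocks suffice and $e_b=\infty$. Membership in $P_D$ is known in round $e_{i'}$. Membership in $R_D$ or $R_0$ is known once the first session has ended. The policy is therefore causal.

Each block lies in $\ell$ of the $2b-1$ dyadic intervals. Hence a client spends at most $\frac14+\frac14+\frac{\ell}{2\ell}=1$, and a round uses at most $b+b+\ell+2b\le5b$ slots.

*Large $\tau$.* If $\tau>b$, step 1 alone gives $V\le8(K/b+b\tau)\le8\tau(K/b^2+b)$.

*Small $\tau$.* Let $\tau\le b$. Take $C$ from Lemma 3, and put $n=|C|\le2\tau\le2b$. Call block $i$ *touched* if $C$ meets $[e_{i-1},e_i)$. At most $n$ blocks are touched.

The other blocks form at most $n+1$ runs. These split into a family $\mathcal D$ of at most $2\ell(n+1)\le4\ell n$ disjoint dyadic intervals. The set $U$ is partitioned into

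- the batches of the touched blocks;
- the sets $P_D$ and $R_D$ for $D\in\mathcal D$;
- the set $R_0$.

Call a client *exceptional* if, for some $t\in C$, it is in its first session at $t$ and is still uncaptured in step 2 after round $t$. By Lemma 2, the set $X$ of exceptional clients has size at most $bn$, and each of them has a private slot.

Let $R$ be $R_0$ or some $R_D$ with $D\in\mathcal D$. We claim that each $k\in R\setminus X$ has a second session meeting $C$.

Otherwise, its first session contains some $t\in C$. Since $k\notin X$, it was captured in a round $t_0\le t$, which rules out $R=R_0$. If $R=R_D$ with $D=\{i,\dots,i'\}$, then $e_{i-1}<t_0\le e_{i'}$. No block of $D$ is touched, so $t\ge e_{i'}$. The first session contains $t_0$ and $t$, and hence $e_{i'}$. Thus $k\in P_D$, a contradiction.

By the claim, at most $n+|R\cap X|$ second sessions of $R$ are pairwise disjoint. Lemma 1 recovers the sum over the returning members of $R$ at cost at most $2\ell\gamma_K^2(n+|R\cap X|)$. Members that never return are exceptional, and we add their private slots.

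All these estimates use different slots, so their costs add:

$$V\le8nm+2\ell|\mathcal D|+2\ell\gamma_K^2\big((|\mathcal D|+1)n+|X|\big)+8|X|=O\big(\tau(m+b\ell^2\gamma_K^2)\big).$$

*Choice of $b$.* In both cases the ratio is $O(K/b^2+b\log^4K)$ for $b\le K$. Take the largest power of two not exceeding $\min\{L/5,(K/\log^4K)^{1/3}\}$. If this minimum is below one, then $L<5$ or $K$ is bounded, and $\rho\le K$ suffices. ∎

### Proof of (8)

Discard the rounds in which no session starts. Each is empty or contained in the preceding round, so $\tau$ is unchanged. No client gains sessions, and at most $sK$ rounds remain. Renumber them, and put $\ell=1+\lceil\log(sK)\rceil$.

For $q\le s$ and dyadic intervals $D_1,\dots,D_q\subseteq[2^{\ell-1}]$, let $Q(D_1,\dots,D_q)$ consist of the clients such that

- session $i$ starts in $D_i$ for every $i\le q$;
- session $q$ contains $\max D_q$, while session $i$ does not contain $\max D_i$ for any $i<q$.

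This set is known and present in round $\max D_q$, and it shares one slot then. A client lies in at most $\sum_{q\le s}\ell^q\le2\ell^s$ such sets, so amplitude $(2\ell^s)^{-1/2}$ is feasible.

Take $C$ from Lemma 3. Partition $\{1,\dots,\max C\}$ into at most $2s\ell\tau$ dyadic intervals so that every round of $C$ is a right endpoint. A session that meets $C$ contains the right endpoint of the part in which it starts. Considering the first session with this last property shows that each client lies in exactly one set $Q$ built from these parts. With $\Gamma=(2s\ell^2)^s$, we obtain

$$V\le2\ell^s\cdot2(2s\ell\tau)^s=4\Gamma\tau^s.$$

Run this policy and CAPTURE($\lambda$) with half the energy each, where $\lambda=\lceil(\Gamma K^{s-1})^{1/(2s-1)}\rceil$. If $\tau\ge K/\lambda^2$, Lemma 2 gives $V\le8\lambda\tau$. Otherwise $V\le8\Gamma(K/\lambda^2)^{s-1}\tau\le8\lambda\tau$. ∎

## Appendix D: Lower Bounds in Theorems 3 and 4

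If $A^\top c=\mathbf 1$, then $\langle u,\mathbf 1\rangle=\langle Au,c\rangle$. Every test vector $u$ with nonzero sum therefore gives

$$V\ge\langle u,\mathbf 1\rangle^2/\|Au\|^2.\tag{9}$$

We draw patterns independently of the policy's coins, so we may fix the coins and treat the policy as deterministic. Unused clients never appear. Write $A_t$ for the rows of round $t$.

**Lemma 4 (rank):** If $K\ge8L$, then $\rho(K,2,L)\ge\lfloor K/(8L)\rfloor/(192L)$.

*Proof:* Put $g=8L$ and $n=\lfloor K/g\rfloor$. Take disjoint groups $G_1,\dots,G_n$ of $g$ clients. Independently draw uniform signs $\xi_k$ for these clients and a uniform $i^*\in[n]$. The pattern is as follows.

- Round $i\le n$ presents $G_i$.
- Round $n+1$ presents $Y=\{k:\xi_k=1\}$.
- Round $n+2$ presents the group members outside $Y\cup G_{i^*}$.

Each client appears at most twice. Rounds $i^*$, $n+1$ and $n+2$ cover everyone, so $\tau\le3$.

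*A vector hidden from round $i$.* Let $\Pi_i$ be the orthogonal projection of $\mathbb R^{G_i}$ onto the vectors orthogonal to $\mathbf 1$ and to the rows of $A_i$. Its kernel has dimension at most $L+1\le g/4$ and does not depend on $\xi$.

Let $\xi^i$ be the signs on $G_i$, and call $i$ *good* if $\|\Pi_i\xi^i\|^2\ge g/2$. Since $\mathbb E\|(I-\Pi_i)\xi^i\|^2\le g/4$, Markov's inequality shows that $i$ is good with probability at least $1/2$. The number $N$ of good indices thus has $\mathbb EN\ge n/2$.

For good $i$, put $u_i=2\Pi_i\xi^i/\|\Pi_i\xi^i\|^2$. Let $v_i$ agree with $u_i$ on $Y$ and vanish elsewhere. Then

$$A_iu_i=0,\qquad\langle u_i,\mathbf 1\rangle=0,\qquad\langle v_i,\mathbf 1\rangle=\tfrac12\langle u_i,\mathbf 1+\xi^i\rangle=1.$$

Columns of $A_i$ have norm at most one, so $\|A_iv_i\|\le\|v_i\|_1\le\sqrt g\,\|u_i\|\le\sqrt8$.

*Hiding it from round $n+1$.* Let $\Phi$ have one column $(A_{n+1}v_i,\,1)$ for each good $i$. Let $H$ be the orthogonal projection onto the row space of $\Phi$. Then $\Phi H=\Phi$ and $\operatorname{tr}H\le L+1$, and $H$ does not depend on $i^*$.

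Suppose $i^*$ is good, and let $\mu$ be column $i^*$ of $H$. Then

$$\sum_i\mu_iA_{n+1}v_i=A_{n+1}v_{i^*},\qquad\sum_i\mu_i=1,\qquad\|\mu\|^2=H_{i^*i^*}>0.$$

Take $u=\sum_i\mu_iv_i-u_{i^*}$, which has sum one. Round $n+1$ involves only $Y$, so $A_{n+1}u=0$. The support of $u$ lies in $Y\cup G_{i^*}$, so $A_{n+2}u=0$. For $i\le n$, we have $A_iu=\mu_iA_iv_i$ if $i$ is good, and $A_iu=0$ otherwise.

Hence (9) gives $V\ge1/(8H_{i^*i^*})$. Averaging over $i^*$ and applying Cauchy–Schwarz,

$$\mathbb E[V\mid\xi]\ge\frac1{8n}\sum_{i\text{ good}}\frac1{H_{ii}}\ge\frac{N^2}{8n(L+1)}.$$

Since $\mathbb EN^2\ge n^2/4$, we get $\mathbb EV\ge n/(64L)$. Dividing by $3$ finishes the proof. ∎

**Lemma 5 (energy):** If $r,h$ are positive integers with $2r^2h^3\le K$, then $\rho(K,r+1,\infty)\ge rh/54$.

*Proof:* Put $n=r^2h^2$. We need a nonnegative integer $n\times n$ matrix $W$ with all row and column sums $r$, such that

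$$\|Wv\|^2\le4r\|v\|^2\quad\text{whenever }v\perp\mathbf 1.$$

For $r\le4$, take $W=rI$. For larger $r$, use [19, Theorem 1.1]: for $r\ge3$ and every $n$, some sum of $r$ permutation matrices has all nontrivial singular values at most $2\sqrt{r-1}$.

*The pattern.* The clients are the $2nh=2r^2h^3$ triples $(x,j,\epsilon)\in[n]\times[h]\times\{\pm1\}$. Independently draw uniform signs $\xi_{xj}$ and a uniform $h$-element set $J\subseteq[n]$. Put $w=W\mathbf 1_J$.

- Stage 1: round $i\le n$ presents the clients with $W_{xi}>0$. There are at most $2rh$ of them.
- Stage 2: round $n+j$, for $j\le h$, presents the clients $(x,j,-\xi_{xj})$, $x\in[n]$.
- Stage 3: one round presents all clients $(x,j,\xi_{xj})$ with $w_x=0$.

A client appears between one and $r$ times in Stage 1, and at most once afterwards. The rounds in $J$, together with Stages 2 and 3, cover everyone. Hence $\tau\le2h+1\le3h$.

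*The test vector.* Each $w_x$ has mean $p=rh/n=1/(rh)$. Sampling without replacement gives $\operatorname{Cov}(\mathbf 1_J)\preceq\frac hn(I-\frac1n\mathbf 1\mathbf 1^\top)$, so $\operatorname{Cov}(w)\preceq4pI$. Define

$$u_{(x,j,\epsilon)}=\epsilon\,\xi_{xj}\,(w_x-p/2)+p/2.$$

This equals $w_x$ when $\epsilon=\xi_{xj}$, and $p-w_x$ otherwise. Its sum is always $nhp=rh^2$. We bound $\langle a,u\rangle$ for each row $a$ of $A$.

A row of Stage 1 is independent of $\xi$ and $J$. Averaging over the signs removes the cross terms, so

$$\begin{aligned}\mathbb E\langle a,u\rangle^2&=\sum_{x,j}(a_{(x,j,1)}-a_{(x,j,-1)})^2\,\mathbb E(w_x-p/2)^2+\frac{p^2}4\langle a,\mathbf 1\rangle^2\\&\le\Big(2\big(4p+\tfrac{p^2}4\big)+\tfrac{p^2}4\cdot2rh\Big)\|a\|^2\le9p\|a\|^2.\end{aligned}$$

A row of Stage 2 depends on $\xi$ but not on $J$. It involves one client for each $x$, on which $u$ equals $p-w_x$. Therefore $\mathbb E[\langle a,u\rangle^2\mid\xi]\le4p\|a\|^2$.

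In Stage 3, $u$ vanishes on every client present.

By (3), the squared row norms sum to at most $2nh$. Thus $\mathbb E\|Au\|^2\le18nhp=18rh^2$. By (9) and Jensen's inequality,

$$\mathbb EV\ge\frac{(rh^2)^2}{18rh^2}=\frac{rh^2}{18}.$$

Dividing by $3h$ finishes the proof. ∎

To conclude, note that $\rho$ is nondecreasing in $s$ and nonincreasing in $L$. Lemma 4 gives $\rho=\Omega(K/L^2)$ when $K\ge8L$, and otherwise this follows from $\rho\ge1$.

In Lemma 5, take $r=\min\{s-1,\lfloor\sqrt{K/2}\rfloor\}$ and $h=\lfloor(K/(2r^2))^{1/3}\rfloor$. Then

$$rh\ge\tfrac12(rK/2)^{1/3}=\Omega\big(\min\{(sK)^{1/3},\sqrt K\}\big).$$

Together these prove the lower bound in (7), and its case $s=2$ gives the lower bound in (6). ∎
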